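# Symbol Message Passing over Lee Channels: Decoding Thresholds and the Prime Factors of the Modulus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bariffi, Bartz, Liva and Rosenthal adapted symbol message passing (SMP) decoding to low-density parity-check (LDPC) codes over $\mathbb Z/q\mathbb Z$ on the memoryless Lee channel. We study how far their decoder can be improved by changing its variable node rule. We use density evolution for regular $(d_v,d_c)$ ensembles with $3\le d_v<d_c$ and uniformly random unit labels. We allow every rule that is memoryless, does not see the labels, and commutes with translations.

The best threshold is governed by the number $\omega$ of distinct primes dividing $q$. It is at most a constant times $\omega^{1/(d_c-2)}$. A decoder based on the Chinese remainder theorem attains this order within a factor $(\log 2\omega)^{1/(d_c-2)}$, and within a constant if all prime factors of $q$ exceed $\omega^2$.

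We also find the limiting threshold of the original decoder as $q\to\infty$. For the $(3,6)$ ensemble it is $0.591$, and over prime fields no rule in our class has a larger limit. If the decoder uses the exact extrinsic channel, the limit remains $0.591$ when the fraction of units tends to one, but is at least $1.64$ when this fraction tends to zero.

## I. Introduction

The Lee metric [1] and the channels matched to it [2] model errors that tend to move a symbol to a nearby symbol. LDPC codes [3] over integer residue rings [4] are natural candidates for these channels. Belief propagation (BP), however, exchanges vectors of length $q$. The SMP decoder of [5], which extends Gallager's algorithm B and the binary decoder of [6], exchanges single symbols.

In [7], [8], SMP was adapted to Lee channels and its thresholds were computed for $q\le12$. The variable nodes there treat incoming messages as outputs of a $q$-ary symmetric channel ($q$-SC). This model is exact for prime $q$. For composite $q$, the authors of [8] conjectured that it is particularly accurate when the ring has many units. They also observed numerically that the modelling error vanishes as the iterations proceed, and suggested that it might explain a performance loss over $\mathbb Z/8\mathbb Z$. We know of no earlier bound on what a better variable node rule could achieve, and of no result on these thresholds for large $q$.

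In this paper, we keep the regular ensemble and the check node rule of [8]. The variable node may use any rule that is memoryless, does not see the labels, and commutes with translations. For $3\le d_v<d_c$, the best density evolution threshold $\delta^\star(q)$ in this class satisfies
$$
c\left(\frac{\omega}{\log 2\omega}\right)^{1/(d_c-2)}\le\delta^\star(q)\le C\,\omega^{1/(d_c-2)}\qquad\text{for all }q\ge2, \tag{1}
$$
where $c,C>0$ depend only on the degrees. The logarithm can be omitted if all prime factors of $q$ exceed $\omega^2$. In general we do not close this gap. Thus the threshold is bounded over prime powers, although the Shannon limit at rate $R$ grows like $q^{1-R}$. Rings with many prime factors are better than fields by an unbounded factor.

We then turn to rules obtained from a model of the extrinsic channel. As $q\to\infty$, the decoder of [8] behaves like an erasure decoder that recovers one symbol per check. With the exact extrinsic channel, a check recovers two symbols if the fraction of units tends to zero. We also prove an asymptotic form of the conjecture in [8], and show that the modelling error need not vanish with the iterations.

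Three earlier ideas are related to our proofs. Erasure-type recursions over large alphabets are known from verification decoding on the $q$-SC [9], [10]. Messages drawn at random are used in stochastic decoding [11], where the samples are spread over time. We spread them over the prime factors of one symbol. Finally, the recursion with two erasures per check is that of generalized LDPC codes [12].

Section II fixes the class of decoders. Section III proves (1), together with a bound for irregular ensembles over prime fields. Section IV treats the extrinsic channel models, and Section V concludes.

## II. Preliminaries

We write $\mathbb Z_q=\mathbb Z/q\mathbb Z$, $\varphi$ for Euler's function, and $\mathsf u$ for the uniform distribution on $\mathbb Z_q$. The letter $p$ always denotes a prime. Logarithms are natural, and $\mathsf{TV}$ is the total variation distance.

### A. The Memoryless Lee Channel

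The Lee weight of $z\in\{0,\dots,q-1\}$ is $\mathrm{wt}(z)=\min(z,q-z)$. The channel adds independent copies of an error $E$ with
$$\mathbb P(E=z)=b\,e^{-\beta\,\mathrm{wt}(z)},\qquad\beta\ge0 .$$
Here $b=\mathbb P(E=0)$, and the channel parameter is $\delta=\mathbb E\,\mathrm{wt}(E)>0$.

**Lemma II.1.**

1. We have $\delta\le(1-b^2)/(2b)$. In particular, $b\le1/(2\delta)$.
2. If $t\mid q$ and $G$ is independent of $E$, then $|\mathbb P(E+G\equiv z \bmod t)-1/t|\le b$ for all $z$.
3. If $\delta$ is fixed and $q\to\infty$, then $\beta$ has a finite positive limit and $1-b\to\varepsilon$, where
$$\delta=\Delta(\varepsilon):=\frac{\varepsilon(2-\varepsilon)}{2(1-\varepsilon)}.$$
Moreover, $\mathbb P(\mathrm{wt}(E)\ge t)=O(e^{-\beta t})$ uniformly in $t\ge0$ and large $q$.

*Proof.* The law proportional to $a^{|z|}$ on $\mathbb Z$ has mass $(1-a)/(1+a)$ at zero and mean weight $2a/(1-a^2)$. If the mass is $b$, the mean weight is therefore $(1-b^2)/(2b)$, and $a\le e^{-\beta}$. Compared with this law, $E$ gives at least as much mass to each weight below $q/2$, and none to weights above $q/2$. This proves 1).

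For 2), condition on $G$. The difference between the probabilities of two residue classes is a sum of increments of $\mathbb P(E=\cdot)$ along disjoint arcs of the cycle. Since this function is unimodal, the sum is at most $b$.

For 3), the mean weight is increasing in $a=e^{-\beta}$ and converges to $2a/(1-a^2)$ for each $a<1$. Hence $a$ converges to the solution of $2a/(1-a^2)=\delta$. The tail bound is a geometric series. ∎

### B. Symbol Message Passing Decoders

Except in Section III-C, the ensemble is regular with degrees $v=d_v$ and $d=d_c$, where $3\le v<d$. The edge labels are independent uniform units, as in [8]. We put
$$\tau=\frac1{4v^2d^2}.$$

**Definition II.2.** An *SMP decoder* operates as follows.

- A check node that receives $m_1,\dots,m_{d-1}$ on edges labelled $h_1,\dots,h_{d-1}$ sends $-h^{-1}\sum_i h_im_i$ on its remaining edge, labelled $h$.
- A variable node with channel output $y$ first sends $f_0(y)$. In iteration $\ell\ge1$ it sends $f_\ell(y,m_1,\dots,m_{v-1})\in\mathbb Z_q$, where the $m_j$ are the latest messages on its other edges.

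The maps $f_\ell$ may depend on $q$, $\delta$ and fresh local randomness. They must commute with translations: adding $z$ to all arguments adds $z$ to the value.

We may therefore assume that the zero codeword is sent. For a fixed number of iterations and growing length, the neighborhood of an edge is a tree with high probability [13]. The variable and check messages $A_\ell$ and $N_\ell$ then obey the density evolution recursion
$$
N_\ell=\sum_{i=1}^{d-1}U_iA_\ell^{(i)},\qquad A_{\ell+1}=f_{\ell+1}\big(E,N_\ell^{(1)},\dots,N_\ell^{(v-1)}\big). \tag{2}
$$
Superscripts denote independent copies, and the $U_i$ are independent uniform units. We call the $A_\ell^{(i)}$ the *inputs* of $N_\ell$. A message is *wrong* if it is nonzero. Put
$$x_\ell=\mathbb P(A_\ell\ne0),\qquad \xi_\ell=\mathbb P(N_\ell\neq0)\le dx_\ell .$$
The decoder *succeeds* if $x_\ell\to0$ and *fails* otherwise. We let $\delta^\star(q)$ be the supremum of the $\delta$ at which some SMP decoder succeeds.

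If the incoming messages were independent and uniform, a variable node would send
$$
E+f_\ell\big(0,N^{(1)}-E,\dots,N^{(v-1)}-E\big)=E+G,\qquad G\text{ independent of }E. \tag{3}
$$
Such a message is correct with probability at most $b$. The initial message always has the form $E+G$.

### C. Multiplication by Random Units

**Lemma II.3.** Let $N=\sum_iU_ia_i$ for fixed $a_i\in\mathbb Z_q$ and independent uniform units $U_i$.

1. The law of $N$ is invariant under multiplication by units. The residues of $N$ modulo the maximal prime powers dividing $q$ are independent.
2. We have $\mathbb P(0<\mathrm{wt}(N)\le K)\le\frac{2K}{\varphi(q)}\mathbb P(N\neq0)$. If $0<\mathrm{wt}(a_i)\le K$ for some $i$, then $\mathbb P(N=0)\le K/\varphi(q)$.
3. Let $p^s$ be a maximal prime power dividing $q$. Suppose that exactly $j\ge1$ of the $a_i$ are not divisible by $p$, and put $\lambda=(-1/(p-1))^j$. Then
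$$\mathbb P(N\equiv z\bmod p)=\frac{1-\lambda}{p}+\lambda\,\mathbb 1\{p\mid z\}.$$
The $\mathsf{TV}$ distance of $N\bmod p^s$ from uniform is $1/p$ if $j=1$, and at most $2/p^2$ if $j\ge2$.

*Proof.* Part 1) follows from the Chinese remainder theorem.

The elements $z$ with $\gcd(z,q)=t<q$ form one orbit of the unit group, of size $\varphi(q/t)\ge\varphi(q)/t$. At most $2K/t$ of them have weight at most $K$. This proves the first bound in 2). For the second, condition on all terms except $U_ia_i$ and note that $\gcd(a_i,q)\le K$.

For 3), a uniform nonzero residue modulo $p$ has all nontrivial Fourier coefficients equal to $-1/(p-1)$, which gives the formula. The law of a uniform unit modulo $p^s$ is invariant under adding multiples of $p$, and hence so is that of $N\bmod p^s$. The distance is therefore $|\lambda|(1-1/p)$. ∎

The *nearest message rule* outputs whichever of $m_1,m_2$ is closer to $y$, and $m_1$ in case of a tie. It completes the decoding once few errors remain.

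**Lemma II.4.** If $x_\ell\le\tau$ and $\delta/\varphi(q)\le1/(32d)$, the nearest message rule gives $x_{\ell+1}\le x_\ell/2$.

*Proof.* If $\mathrm{wt}(N_\ell-E)\le\mathrm{wt}(E)$, then $\mathrm{wt}(N_\ell)\le2\,\mathrm{wt}(E)$. Lemma II.3 thus gives
$$
\mathbb P\big(N_\ell\ne0,\ \mathrm{wt}(N_\ell-E)\le\mathrm{wt}(E)\big)\le\frac{4\delta\,\xi_\ell}{\varphi(q)}. \tag{4}
$$
Hence $x_{\ell+1}\le\xi_\ell^2+8\delta\xi_\ell/\varphi(q)\le x_\ell/4+x_\ell/4$. ∎

## III. Thresholds for Arbitrary Variable Node Rules

A symbol of $\mathbb Z_q$ can carry a different guess modulo each prime factor of $q$. A check message is very informative if, for several primes, all of its inputs carry the right guess. We first show that this effect limits what any rule can achieve, and then construct a rule that exploits it.

### A. An Upper Bound on the Threshold

**Lemma III.1.** For $k\ge2$ and $\eta>0$ there is $c_0=c_0(k,\eta)>0$ with the following property. Let $G$ be independent of $E$, and let $\pi$ be the law of $U(E+G)$ for an independent uniform unit $U$. If $\omega b^k\le c_0$, then
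$$\|\pi^{*k}-\mathsf u\|_1\le\eta .$$

*Proof.* Let $W_1,\dots,W_k$ be independent copies of $E+G$, and put $S=\sum_iU_iW_i$. Fix an integer $K\ge2$. Let $q_0$ be the largest divisor of $q$ whose prime factors are at most $K$.

*Large primes.* Let $p>K$ divide $q$. By Lemma II.1, each $W_i$ is divisible by $p$ with probability at most $\alpha_p=1/p+b$. Given the $W_i$, consider the distance from uniform of $S$ modulo the maximal power of $p$ in $q$. By Lemma II.3, its expectation is at most
$$
\alpha_p^k+\frac{k\alpha_p^{k-1}}p+\frac2{p^2}\le C_k\left(\frac1{p^2}+b^k\right).
$$
The three terms correspond to zero, one, and at least two of the $W_i$ not being divisible by $p$. Given the $W_i$, the prime power components of $S$ are independent. Hence the law of $S$ is within $C_k(1/K+\omega b^k)$ in $\mathsf{TV}$ of the product of the law of $S\bmod q_0$ with the uniform law modulo $q/q_0$.

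*Small primes.* Put $t=\gcd(q_0,(K!)^K)$. By Lemma II.1, we can couple $W_1$ with a uniform $V\in\mathbb Z_q$ so that $W_1\equiv V\bmod t$ except with probability $tb$. Except with probability $K2^{-K}$, no prime power $p^K\mid q$ with $p\le K$ divides $V$. Outside these two events,
$$\gcd(W_1,q_0)=\gcd(V,q_0).$$
This gcd determines the conditional law of $U_1W_1\bmod q_0$, and $U_1V$ is uniform. Thus $U_1W_1\bmod q_0$ is within $tb+K2^{-K}$ of uniform, and so is $S\bmod q_0$.

Altogether,
$$
\mathsf{TV}(\pi^{*k},\mathsf u)\le C_k\left(\frac1K+\omega b^k\right)+(K!)^Kb+K2^{-K}.
$$
Choose $K$ large and then $c_0$ small, noting that $b\le c_0^{1/k}$. ∎

**Theorem III.2 (Converse).** There is $C=C(v,d)$ such that, for every $q\ge2$, every SMP decoder fails whenever $\delta\ge C\omega^{1/(d-2)}$. In fact, $x_\ell\ge1/2$ for all $\ell$. The same lower bound holds for the error probability of any final decision that commutes with translations and uses $y$ and all $v$ incoming messages.

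*Proof.* Since $b\le1/(2\delta)$, we can choose $C$ so that $b\le1/4$ and Lemma III.1 applies with $k=d-2$ and $\eta=\tau$. Let $\eta_\ell$ be the $\ell^1$ distance between the law of $N_\ell$ and $\mathsf u$. We show by induction that $\eta_\ell\le2\tau$.

Convolution with a probability distribution does not increase the distance from $\mathsf u$. As $A_0$ has the form $E+G$, this gives $\eta_0\le\tau$.

Suppose that $\eta_\ell\le2\tau$. Replace the messages entering a variable node by uniform ones. By (3), the law of $UA_{\ell+1}$ is $\pi+\sigma$, where $\pi$ is as in Lemma III.1, and $\sigma$ has total mass zero and $\|\sigma\|_1\le2v\tau$. Telescoping twice gives
$$
(\pi+\sigma)^{*(d-1)}=\pi^{*(d-1)}+(d-1)\,\sigma*\pi^{*(d-2)}+\rho,\qquad\|\rho\|_1\le\tbinom{d-1}2\|\sigma\|_1^2 .
$$
Since $\sigma*\mathsf u=0$, we have $\|\sigma*\pi^{*(d-2)}\|_1\le\tau\|\sigma\|_1$. Therefore
$$
\eta_{\ell+1}\le\tau+2vd\tau^2+2v^2d^2\tau^2\le2\tau .
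$$
By (3), a decision based on at most $v$ messages is correct with probability at most $b+v\tau\le1/2$. ∎

### B. A Decoder Based on the Chinese Remainder Theorem

The exponent in Theorem III.2 is $1/(d-2)$, although a check message has $d-1$ inputs. The reason is that it suffices to guess $d-2$ inputs when the remaining one is already known. A small initial fraction of decoded symbols then grows geometrically.

**Theorem III.3 (Achievability).** There is $c=c(v,d)>0$ such that, for every $q\ge2$, some SMP decoder succeeds whenever
$$\delta\le c\,(\omega/\log2\omega)^{1/(d-2)}.$$
If all prime factors of $q$ exceed $\omega^2$, then $\delta\le c\,\omega^{1/(d-2)}$ suffices.

*Proof.* If $\delta\le\min(\tau,1/(32d))$, send $y$ first. Then $x_0\le\delta$, and Lemma II.4 gives success. By decreasing $c$, we may therefore assume that $\omega$ is large in terms of $v$ and $d$.

*Parameters.* Let $\mathcal P$ consist of the $\lceil\omega/2\rceil$ largest primes dividing $q$. The $i$-th prime is at least $i+1$, so $p-1\ge|\mathcal P|$ for all $p\in\mathcal P$. Hence
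$$\mu:=\sum_{p\in\mathcal P}\frac1{p-1}\le1 .$$
Let $T$ be the least positive integer with $\mu^T/T!\le1/\omega$. Then $T=O(\log2\omega)$, and $T=1$ if all prime factors exceed $\omega^2$.

Put $\zeta=\tau/(3(d+1))$, and let $K$ be the largest integer with
$$
(2K+1)^{d-2}\le\frac{\zeta|\mathcal P|}{4T}. \tag{5}
$$
For large $\omega$, the integer $K$ is positive and of order $(\omega/T)^{1/(d-2)}$. Also $2K+1\le\sqrt\omega$, and $2K<p$ for all $p\in\mathcal P$. It suffices to prove success for $\delta\le\zeta K/2$.

*The rule.* The *candidates* of a variable node are the symbols $y-j$ with $|j|\le K$. A message $m$ *supports* a candidate $z$ if $m\equiv z\bmod p$ for at least $T$ primes $p\in\mathcal P$.

- If exactly one candidate is supported by an incoming message, the node sends that candidate.
- Otherwise, and in iteration zero, the node draws independent uniform integers $g_p\in[-K,K]$ for $p\in\mathcal P$. It sends $y-g$, where $g\in\mathbb Z_q$ is a fixed solution of $g\equiv g_p\bmod p$ for all $p\in\mathcal P$.

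This rule commutes with translations.

*False support.* Call a node *sound* if $\mathrm{wt}(E)\le K$ and no nonzero candidate is supported. Call it *sure* if, in addition, zero is supported. A sure node sends zero. A sound node that is not sure sends a symbol divisible by each $p\in\mathcal P$ independently with probability $1/(2K+1)$.

Condition on the inputs of the incoming messages and on the states of their senders. If $\mathrm{wt}(E)\le K$, a nonzero candidate $z$ has weight at most $2K$, so it is nonzero modulo every $p\in\mathcal P$. By Lemma II.3, the events $N\equiv z\bmod p$ are independent and have probabilities at most $1/(p-1)$. A given message therefore supports $z$ with probability at most $\mu^T/T!\le1/\omega$. Thus, whatever the inputs, the node is unsound with probability at most
$$
\frac\delta K+\frac{v(2K+1)}\omega\le\zeta. \tag{6}
$$

*Growth.* Let $s_\ell$ be the probability that the sender of $A_\ell$ is sure. We have $s_1>0$, since with positive probability all initial guesses entering a check are right.

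Consider one check message. With probability at least
$$(1-\zeta)^{d-1}\big(1-(1-s_\ell)^{d-1}\big),$$
all its inputs come from sound nodes and at least one comes from a sure node. Condition on the states and channel errors of these nodes. The number of $p\in\mathcal P$ dividing all the inputs is then binomial, with mean at least $4T/\zeta$ by (5). By Chebyshev's inequality, it is at least $T$ with probability at least $1-\zeta$. In that case the message supports zero for every choice of labels.

Combining this with (6) gives
$$
s_{\ell+1}\ge\kappa\,s_\ell(2-s_\ell),\qquad\kappa=1-(d+1)\zeta .
$$
The map $s\mapsto\kappa s(2-s)$ is increasing on $[0,1]$. Its iterates from any $s\in(0,1]$ converge to $2-1/\kappa\ge1-2(d+1)\zeta$. Hence $x_\ell\le1-s_\ell\le\tau$ for some finite $\ell$.

From that iteration on, use the nearest message rule. Lemma II.4 applies because $\delta\le\sqrt\omega$ and $\varphi(q)\ge\omega!$. ∎

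Theorems III.2 and III.3 prove (1). Since $\omega=O(\log q/\log\log q)$, we obtain the following.

**Corollary III.4.** Along any sequence of moduli, $\delta^\star(q)$ is bounded if and only if $\omega$ is bounded. As $q\to\infty$,
$$\delta^\star(q)=O\big((\log q/\log\log q)^{1/(d-2)}\big).$$

**Remark III.5.** BP on the same ensemble tolerates a power of $q$, so no SMP decoder comes close to it for large $q$. To see this, decode one check by searching for an error pattern whose $d$ entries all have weight at most $K$. By Lemma II.3, this fails with probability at most
$$d\delta/K+2K(4K+1)^d/\varphi(q).$$
For large $q$, this is below $\tau$ if $K$ is a small multiple of $\varphi(q)^{1/(d+1)}$ and $\delta\le\tau K/(2d)$. The nearest message rule completes the decoding, and BP is optimal on a tree.

### C. Irregular Ensembles over Prime Fields

Over a prime field, optimizing the degree distributions does not remove the limitation.

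**Theorem III.6.** Let $q$ be prime. Consider any irregular ensemble of design rate $R\in(0,1)$ with uniform unit labels, and any SMP decoder whose rules may also depend on the node degree. Assume that its variable messages are never worse than a blind guess, that is, $x_\ell\le1-1/q$ for all $\ell$. If the decoder succeeds, then
$$
R\le\frac{qb-1}{q-1}\qquad\text{and}\qquad\delta\le\frac{1-R^2}{2R}.
$$

*Proof.* Let $\lambda(\cdot)$ and $\rho(\cdot)$ be the edge degree polynomials. Put $x'_\ell=qx_\ell/(q-1)\le1$ and $\varepsilon'=q(1-b)/(q-1)$.

The law of $UA_\ell$ is a mixture of $\mathsf u$, with weight $x_\ell'$, and the point mass at zero. Hence $N_\ell$ is such a mixture with weight $1-\rho(1-x'_\ell)$. By (3),
$$
x'_0\ge\varepsilon',\qquad x'_{\ell+1}\ge\varepsilon'\lambda\big(1-\rho(1-x'_\ell)\big).
$$
Thus $x'_\ell$ dominates density evolution on the binary erasure channel with erasure probability $\varepsilon'$. That recursion can tend to zero only if $\varepsilon'\le1-R$ [14, Ch. 3]. This is the first inequality. It implies $b\ge R$, and Lemma II.1 gives the second. ∎

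At rate $1/2$, the bound is $\delta\le3/4$ for every prime $q$.

## IV. Models of the Extrinsic Channel

We now consider two decoders that send $y$ first, and afterwards a most likely symbol under a model of $N_\ell$. Ties are broken at random.

The *$q$-SC decoder* of [8] maximizes the score
$$
D_\ell\cdot|\{j:m_j=z\}|-\beta\,\mathrm{wt}(y-z),\qquad D_\ell=\log\frac{(1-\xi_\ell)(q-1)}{\xi_\ell},
$$
over $z\in\mathbb Z_q$. We take $\xi_\ell$ from the exact recursion (2). If $\xi_\ell=0$, the node forwards an incoming message. The *matched decoder* uses the true law of $N_\ell$, and so minimizes $x_{\ell+1}$ given that law.

In this section $\delta=\Delta(\varepsilon)$ is fixed and $q\to\infty$ along a given sequence. All $o(1)$ terms are uniform in $\ell$, and statements about success or failure refer to all sufficiently large $q$ in the sequence. For $r\in\{1,2\}$, define
$$
F_r(x)=\varepsilon\,\mathbb P\big(\mathrm{Bin}(d-1,x)\ge r\big)^{v-1},\qquad
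\varepsilon_r=\inf_{0<x\le1}\frac{x}{\mathbb P(\mathrm{Bin}(d-1,x)\ge r)^{v-1}}.
$$
Then $0<\varepsilon_r<1$, and $\varepsilon_1$ is the erasure threshold of the binary $(v,d)$ ensemble. Continuity and monotonicity of $F_r$ give two facts.

- **(S)** If $\varepsilon<\varepsilon_r$, there is $\gamma>0$ with $F_r(x)\le x-2\gamma$ on $[\tau,1]$. Hence $x_\ell$ falls below $\tau$, provided that $x_{\ell+1}\le F_r(x_\ell)+\gamma$ whenever $x_\ell\ge\tau$.
- **(F)** If $\varepsilon>\varepsilon_r$, there are $x_*\in(0,\varepsilon)$ and $\gamma>0$ with $F_r(x_*)=x_*+\gamma$. Hence $x_\ell\ge x_*$ for all $\ell$, provided that $x_0\ge x_*$ and $x_{\ell+1}\ge F_r(x_\ell)-\gamma$ whenever $x_\ell\ge x_*$.

### A. The $q$-ary Symmetric Model

**Theorem IV.1.** Along every sequence $q\to\infty$, the $q$-SC decoder succeeds if $\delta<\Delta(\varepsilon_1)$ and fails if $\delta>\Delta(\varepsilon_1)$.

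*Proof.* Fix $x_->0$ and $0<\eta\le x_-/(4d)$. Suppose that
$$
x_-\le x_\ell\le\frac{1+\varepsilon}2,\qquad\mathbb P(\mathrm{wt}(A_\ell)>\log q)\le\eta. \tag{7}
$$
Since $\log q/\varphi(q)\to0$, Lemma II.3 gives
$$
\big|\xi_\ell-1+(1-x_\ell)^{d-1}\big|\le d\eta+o(1).
$$
Thus $\xi_\ell$ is bounded away from $0$ and $1$, and $D_\ell=\log q+O(1)$.

With probability $1-o(1)$, we have $\mathrm{wt}(E)<D_\ell/\beta$, and every wrong incoming message has weight above $(v+1)D_\ell/\beta$. The latter follows from Lemma II.3. On this event all wrong messages have negative score. The node then sends zero if some incoming message is zero, and sends $E$ otherwise. Consequently,
$$
x_{\ell+1}=\varepsilon\,\xi_\ell^{v-1}+o(1)=F_1(x_\ell)+O(\eta)+o(1).
$$
Both upper bounds in (7) hold for $\ell=0$, and the description of the output shows that they hold again for $\ell+1$.

Take $\eta$ small. If $\varepsilon>\varepsilon_1$, then (F) with $x_-=x_*$ gives failure. If $\varepsilon<\varepsilon_1$, then (S) with $x_-=\tau$ shows that $x_\ell\le\tau$ at some iteration.

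It remains to treat $x_\ell\le\tau$. Since $v-1\ge2$, an error requires one of three events:

- at least two incoming messages are wrong;
- $\beta\,\mathrm{wt}(E)\ge D_\ell$;
- a wrong message is at least as close to $E$ as zero is.

We have $e^{-D_\ell}\le2\xi_\ell/(q-1)$. Lemma II.1 and (4) therefore give
$$
x_{\ell+1}\le v^2\xi_\ell^2+O(\xi_\ell/q)+\frac{4v\delta\xi_\ell}{\varphi(q)}\le\frac{x_\ell}2 .
$$
Hence the decoder succeeds. ∎

Below this threshold, the true law of $N_\ell$ and its $q$-SC model both converge to the point mass at zero. Above it, the accuracy of the model depends on the fraction of units.

**Corollary IV.2.** Let $\delta>\Delta(\varepsilon_1)$. For the $q$-SC decoder, let $\theta_\ell$ be the $\mathsf{TV}$ distance between the law of $N_\ell$ and the $q$-SC law with error probability $\xi_\ell$.

1. If $\varphi(q)/q\to1$, then $\sup_\ell\theta_\ell\to0$.
2. If $\varphi(q)/q\to0$, then $\inf_\ell\theta_\ell$ stays bounded away from zero.

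*Proof.* The preceding proof shows that $A_\ell\in\{0,E\}$ with probability $1-o(1)$. It also shows that $\mathbb P(A_\ell=0)$ and $\mathbb P(A_\ell=\pm1)$ are bounded away from zero.

If $\varphi(q)/q\to1$, the least prime factor of $q$ tends to infinity. Thus $A_\ell$ is zero or a unit with probability $1-o(1)$. A sum with a unit input is within $1-\varphi(q)/q$ of uniform. Hence $N_\ell$ is within $o(1)$ of a mixture of $\mathsf u$ and the point mass at zero, which proves 1).

For 2), $N_\ell$ is a unit with probability at least $\mathbb P(A_\ell=\pm1)\,\mathbb P(A_\ell=0)^{d-2}$. The $q$-SC law gives the units mass at most $\varphi(q)/(q-1)$. ∎

### B. The Exact Extrinsic Channel

A check message with exactly one wrong input is a unit multiple of that input. If the input is small, the message error avoids every large prime factor of $q$. When units are rare, this property identifies the transmitted symbol by a sieve.

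**Theorem IV.3.** Let $q\to\infty$.

1. The matched decoder succeeds if $\delta<\Delta(\varepsilon_1)$. If $\varphi(q)/q\to0$, it succeeds if $\delta<\Delta(\varepsilon_2)$.
2. If $\varphi(q)/q\to1$, it fails for $\delta>\Delta(\varepsilon_1)$. If the least prime factor of $q$ tends to infinity, it fails for $\delta>\Delta(\varepsilon_2)$.
3. If the moduli are prime, every SMP decoder fails for $\delta>\Delta(\varepsilon_1)$.

*Proof.* We first show that the errors of the matched decoder have small weight. The posterior mass at distance greater than $K$ from $y$ has mean $\mathbb P(\mathrm{wt}(E)>K)$. If this mass is below $1/(2K+2)$, every most likely symbol lies within distance $K$ of $y$. Markov's inequality gives
$$
\mathbb P(\mathrm{wt}(A_\ell)>2K)\le(2K+3)\,\mathbb P(\mathrm{wt}(E)>K). \tag{8}
$$
By Lemma II.1, this tends to zero as $K\to\infty$, uniformly in $\ell$ and large $q$.

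*Part 1).* The matched rule has error probability at most that of the following estimator. Fix $K$, let the candidates be the symbols within distance $K$ of $y$, and put $\mathcal Q=\{p\mid q:p>2K\}$.

- If some message is a candidate, output the first such message.
- Otherwise, say that a pair (message $m$, candidate $z$) *survives* if no prime in $\mathcal Q$ divides $m-z$. If exactly one candidate belongs to a surviving pair, output it.
- Otherwise, output $y$.

For $r=1$, omit the second step. Except with probability $\mathbb P(\mathrm{wt}(E)>K)+4vK/\varphi(q)$, zero is a candidate and no wrong message is one. The estimator then errs only if $E\ne0$ and all messages are wrong. Taking $K$ large gives $x_{\ell+1}\le F_1(x_\ell)+\gamma$.

For $r=2$, we also discard the event that some input has weight above $2K$, using (8). Consider a message with $j\ge1$ wrong inputs, and a candidate $z$. The wrong inputs are nonzero modulo every $p\in\mathcal Q$, and so is $z$ unless $z=0$.

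If $j=1$ and $z=0$, the pair always survives. In every other case, Lemma II.3 shows that the events $N\equiv z\bmod p$, for $p\in\mathcal Q$, are independent with probabilities at least $3/(4p)$. The pair then survives with probability at most
$$\prod_{p\in\mathcal Q}\Big(1-\frac3{4p}\Big).$$
This tends to zero, because $\varphi(q)/q\to0$ implies $\sum_{p\mid q}1/p\to\infty$.

Outside events of arbitrarily small probability, the estimator therefore errs only if $E\neq0$ and every message has at least two wrong inputs. Thus $x_{\ell+1}\le F_2(x_\ell)+\gamma$.

In both cases, (S) shows that $x_\ell$ falls below $\tau$. Comparison with the nearest message rule then gives success by Lemma II.4.

*Parts 2) and 3).* Let $\tilde x_\ell$ be the probability that $A_\ell$ is a unit. In part 3) we have $\tilde x_\ell=x_\ell$. In part 2) the least prime factor tends to infinity, so (8) gives $\tilde x_\ell=x_\ell-o(1)$.

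A message with a unit input is within $1-\varphi(q)/q$ of uniform. By Lemma II.3, a message with at least two unit inputs is within $\sum_{p\mid q}2/p^2$ of uniform. Take $r=1$ if $\varphi(q)/q\to1$, which includes part 3), and $r=2$ for the remaining claim. The corresponding distance is $o(1)$.

If each incoming message has at least $r$ unit inputs, (3) shows that the node is correct with probability at most $b+o(1)$. Hence
$$
x_{\ell+1}\ge F_r(\tilde x_\ell)-o(1)=F_r(x_\ell)-o(1).
$$
Since $x_0\ge1-b\to\varepsilon$, fact (F) gives failure. ∎

**Example IV.4.** For the $(3,6)$ ensemble, $\varepsilon_1\approx0.4294$ and $\varepsilon_2\approx0.7198$. The table lists the limiting thresholds along two sequences of moduli. In the second, $q$ is the product of the primes in $(k,k^k]$ and $k\to\infty$, so that $\varphi(q)/q\to0$ by Mertens' theorem.

| Decoder | $q$ prime | $q=\prod_{k<p\le k^k}p$ |
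|---|---|---|
| $q$-SC decoder of [8] | $0.591$ | $0.591$ |
| Matched decoder | $0.591$ | $1.64$ |
| Best SMP decoder | $0.591$ | unbounded |

For comparison, the SMP thresholds reported in [8] for this ensemble increase from $0.1039$ at $q=5$ to $0.1374$ at $q=8$.

## V. Conclusions

We bounded the density evolution threshold of all SMP decoders in Definition II.2 for regular ensembles with random unit labels and $3\le d_v<d_c$. The best threshold has order $\omega^{1/(d_c-2)}$, up to a logarithmic factor that disappears when the prime factors are large. Over large prime fields, the decoder of [8] already attains the best limiting threshold in this class. Over rings with many prime factors it is worse than the best rule by an unbounded factor, and an exact model of the extrinsic channel recovers part of the loss when units are rare.

The gains proved here are asymptotic and may require very large moduli. Future work includes closing the logarithmic gap in (1) and determining whether guessing separately modulo each prime helps for small rings. Decoders with memory and ensembles with designed labels lie outside the scope of our bounds.
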